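# A Sharp Spectral Condition for μP at Every Residual Block Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximal update parameterization (μP) prescribes how hyperparameters (HPs) must scale for features to keep learning as a network grows. Zheng et al. proposed a spectral condition for μP in linear residual networks of width $n$ with $L$ blocks of $k$ matrices each. Their derivation fixes $k$, argues sufficiency, and assumes that certain norm inequalities are tight. For a quantitative form of the μP principle, we prove a condition that is necessary and sufficient whenever $n\gg k\log(2Lk)$, with no tightness assumption. Put $\gamma=\sqrt{1+k/L}$. For $k\ge2$, the residual multiplier must have order $\sqrt k/(\gamma L)$, hidden updates must have spectral norm of order $k^{-3/2}$, and the readout must be amplified by $\gamma$. Bounded $k$ gives the earlier condition, and a second transition appears at $k=\Theta(L)$. The theorem covers Muon, Adam, Lion and clipped SGD with momentum. It allows any batch size and any number of steps whose base learning rates sum to at most a size-independent constant. The same scaling laws hold to first order for ReLU branches on a single input.

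## 1 Introduction

In a wide network, μP [2] amounts to keeping weights and updates of order one in a normalized operator norm [3]. A deep residual network also needs a multiplier on each branch. Depth-μP [4, 5] uses $L^{-1/2}$, and CompleteP [6, 7] uses $L^{-1}$. Zheng, Wang, Zhang and Li [1] explain this difference through the number $k$ of matrices in a branch. Their condition allows both multipliers at $k=1$ and selects $L^{-1}$ at every fixed $k\ge2$.

That result has two restrictions. It explicitly excludes growing $k$ [1, Appendix B.2]. Its lower bounds also rest on assumed properties of training: coherent accumulation across layers, low-rank updates, and the absence of cancellation across steps and samples [1, Appendices C, F, G]. Rigorous joint limits are known for one or two matrices per block [10–12], and first-order depth laws are known for plain networks [8, 9]. We know of no earlier characterization in which $n$, $L$ and $k$ all vary. This paper makes three contributions toward one.

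First, we determine the spectral condition for all $k$ and prove it necessary and sufficient (Theorem 3.3). The rule of [1] is correct exactly when $k$ is bounded. Once $k/L\to\infty$, no choice of multiplier and update size works with the usual readout.

Second, we prove stability under every weight perturbation of the prescribed spectral size, even one of full rank chosen with knowledge of the initialization (Theorem 3.5). Multiplying the norms of individual matrices cannot give this, since it loses a factor exponential in $k$.

Finally, we prove matching lower bounds for every update that correlates with the gradient (Theorem 3.6), and we prove that the four optimizers produce such updates (Lemma 3.7). These results replace the assumptions on training used in [1].

## 2 Preliminaries

This section fixes notation and recalls the condition of [1]. Appendix A discusses other related work.

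### 2.1 Mathematical Notations and Properties

**Scaling notation.** We consider a sequence of networks with
$$\frac{n}{k\log(2Lk)}\to\infty. \tag{1}$$
Each of $L$ and $k$ may be bounded or unbounded. A number $\Lambda\ge2$ is fixed throughout. Constants $c,C>0$ depend only on $\Lambda$ and on the constants implicit in the hypotheses. Subscripts indicate further dependence. "W.h.p." means with probability tending to one.

**Norms.** We write $\|\cdot\|$ for the Euclidean or spectral norm. The Frobenius, nuclear and entrywise $\ell_1$ norms are $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_1$. Every feature in $\mathbb R^m$ is divided by $\sqrt m$, and the weights are rescaled accordingly. Our spectral norm is therefore the RMS operator norm of [1].

We use three elementary facts. In them, $g$ is a standard Gaussian vector.

- **(F1) Probing.** If $X$ is a random matrix independent of $g$ and $p\ge2$, then
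$$(\mathbb E\|X\|^p)^{1/p}\le Cp^{-1/2}(\mathbb E\|Xg\|^p)^{1/p}.$$
Indeed, $\|Xg\|\ge\|X\|\,|\langle v,g\rangle|$ for a top right singular vector $v$. We combine this with Markov's inequality: a variable exceeds $e$ times its $L^p$ norm with probability at most $e^{-p}$.

- **(F2) Quadratic forms.** Let $X$ be fixed with $m$ columns, and let $v$ be uniform on the unit sphere of $\mathbb R^m$. For $0\le s\le1/(4\|X\|^2)$,
$$\mathbb Ee^{sm\|Xv\|^2}\le\mathbb Ee^{s\|Xg\|^2}\le e^{2s\|X\|_F^2}.$$
The first inequality is Jensen's over $\|g\|^2$, and the second follows by diagonalization. Also $\mathbb Ee^{sv_1}\le e^{s^2/(2m)}$ for all real $s$.

- **(F3) Interpolation.** For $\lambda>0$ put $f_\lambda(S)=\lambda S(I+\lambda S)^{-1}$. For matrices $X,q,u$ of compatible sizes,
$$\langle q,Xu\rangle^2\le\langle q,f_\lambda(XX^\top)q\rangle\big(\|Xu\|_F^2+\lambda^{-1}\|u\|_F^2\big).$$
This is Cauchy–Schwarz for the quadratic form $X^\top X+\lambda^{-1}I$.

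### 2.2 Spectral Condition at Fixed Block Depth

For a branch $\alpha W^{(k)}\cdots W^{(1)}$ with fixed $k\ge2$, Conditions 3.1 and B.2 of [1] require
$$\alpha\prod_{j}\|W^{(j)}\|=\Theta(1/L),\qquad \alpha\|\Delta W^{(i)}\|\prod_{j\ne i}\|W^{(j)}\|=\Theta(1/L).$$
The input and output weights and their updates have order one. Under the usual initialization, this means $\alpha=\Theta(1/L)$ and $\|\Delta W^{(i)}\|=\Theta(1)$. For $k=1$, Condition B.1 of [1] requires $\alpha=O(L^{-1/2})$ and $\alpha\|\Delta W\|=\Theta(1/L)$.

## 3 Spectral Condition for μP at Every Block Depth

### 3.1 Problem Setup

**Network.** We use the linear residual network of [1]. Write
$$W_l^{(j:i)}=W_l^{(j)}\cdots W_l^{(i)},\qquad F_l=W_l^{(k:1)},\qquad J_{l:m}=(I+\alpha_lF_l)\cdots(I+\alpha_mF_m),$$
where empty products are identities. An input $x\in\mathbb R^d$ has features $H_lx$ and output $Mx\in\mathbb R^{d'}$, with
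$$H_0=W_{\rm in},\qquad H_l=(I+\alpha_lF_l)H_{l-1},\qquad M=\omega W_{\rm out}H_L.$$
The matrix $W_l^{(i)}$ has size $n_{l,i}\times n_{l,i-1}$, and $n_{l,0}=n_{l,k}=n$. We assume
$$d,d'\le\Lambda,\qquad n/\Lambda\le n_{l,i}\le\Lambda n,\qquad \alpha/\Lambda\le\alpha_l\le\Lambda\alpha.$$
The initial weights $\theta_0$ have independent centered Gaussian entries. The variance is $1/n_{l,i}$ in $W_l^{(i)}$ and $1/n$ in $W_{\rm in}$ and $W_{\rm out}$. In the original coordinates, the hidden variance is $1/\text{fan-in}$, and $\omega$ is the order of the RMS operator norm of the readout.

Define the inner features and backward signals
$$Z_l^{(i)}=W_l^{(i:1)}H_{l-1},\qquad P_l=(W_{\rm out}J_{L:l+1})^\top,\qquad Q_l^{(i)}=(W_l^{(k:i+1)})^\top P_l.$$
Put $\|Z\|_{\rm av}^2=(Lk)^{-1}\sum_l\sum_{i=0}^{k-1}\|Z_l^{(i)}\|_F^2$. Define $\|Q\|_{\rm av}$ in the same way, with $1\le i\le k$.

Index the weight matrices by $s\in\{{\rm in},{\rm out}\}\cup([L]\times[k])$, and let $N_s$ be the number of entries of $W_s$. After division by $\omega\alpha_l$ for hidden matrices and by $\omega$ otherwise, the gradients of $\langle E,M\rangle$ are
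$$G_{l,i}(\theta,E)=Q_l^{(i)}E\,(Z_l^{(i-1)})^\top,\qquad G_{\rm in}(\theta,E)=P_0E,\qquad G_{\rm out}(\theta,E)=EH_L^\top.$$

**Training.** The loss on the $t$-th batch, whatever its size, is a function $\ell_t(M)$. The batches are fixed independently of $\theta_0$. Put $E_t=\nabla\ell_t(M(\theta_t))$. Step $t$ is
$$W_s\leftarrow W_s-\eta_t\delta_sU_{s,t}.$$
Here $\eta_t>0$ is the base learning rate, and $\delta_s=\delta$ for all hidden $s$. Given convex weights $w_{t,r}$ and $w'_{t,r}$, form the entrywise moments
$$\bar G=\sum_{r\le t}w_{t,r}G_s(\theta_r,E_r),\qquad V=\sum_{r\le t}w'_{t,r}G_s(\theta_r,E_r)^{2}.$$
Each matrix uses one of the following rules.

| Optimizer | Direction $U_{s,t}$ |
|---|---|
| Muon | polar factor of $\bar G$, from its compact SVD |
| Clipped SGD | $\bar G/\max(1,\Vert\bar G\Vert_F)$ |
| Lion or sign descent | $\operatorname{sign}(\bar G)/\sqrt{N_s}$ |
| Adam | $\bar G/\big(\Lambda(\sqrt{N_sV}+\varepsilon_A)\big)$ entrywise, with $0\le\varepsilon_A\le\Lambda$ and $0/0=0$ |

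For Adam we require $\sum_rw_{t,r}^2/w'_{t,r}\le\Lambda^2$ and $\sum_r\sqrt{w'_{t,r}}\le\Lambda$. Bias-corrected Adam with $\beta_1^2<\beta_2<1$ satisfies both for large $\Lambda$, by geometric series. For the other rules, set $w'=0$. All four rules give $\|U_{s,t}\|\le1$. For Adam, this follows from $|\bar G|\le\Lambda\sqrt V$.

We assume that each $\nabla\ell_t$ is $\Lambda$-Lipschitz. With $E_t^0=\nabla\ell_t(0)$ and $\bar E_t=\sum_rw_{t,r}E_r^0$, we also assume
$$\|E_t^0\|_F\le\Lambda,\qquad \|\bar E_t\|_F\ge1/\Lambda. \tag{2}$$
This assumption does not involve the trajectory. For a fixed full-batch loss, it says that the zero predictor is not stationary.

A *parameterization* is a choice of positive scales $(\alpha,\omega,\delta,\delta_{\rm in},\delta_{\rm out})$. We abbreviate
$$\gamma=\sqrt{1+k/L},\qquad \nu=\alpha\delta kL,\qquad \rho=\delta(k-1)\sqrt k,\qquad R_t=\sum_{r\le t}\eta_r.$$

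**The μP principle.** The maximality requirement in [1] is informal, so we need a quantitative version. Let $\Delta$ denote the change in step $t$. Let $\Delta^{\rm in},\Delta^{\rm hid},\Delta^{\rm out}$ denote the change when only the indicated group of matrices takes that step. The change that a block makes to its own inner features is
$$\Delta^{\rm loc}Z_l^{(i)}=\big(W_l^{(i:1)}(\theta_{t+1})-W_l^{(i:1)}(\theta_t)\big)H_{l-1}(\theta_t).$$

**Principle 3.1 (μP principle).** The initial output $M(\theta_0)$ tends to zero in probability. Moreover, for each $\varepsilon>0$ there are $K,R_*>0$ with the following property. For all large $n$, with probability at least $1-\varepsilon$, the statements below hold for every schedule and every $t$ with $R_t\le R_*$. Here $a\asymp b$ means $b/K\le a\le Kb$.

- **(P1) Stability.** The singular values of each $H_l(\theta_t)$, and $\|Z(\theta_t)\|_{\rm av}$, are $\asymp1$. The changes $\|\Delta H_l\|_F$, $\|\Delta Z\|_{\rm av}$ and $\|\Delta M\|_F$ are at most $K\eta_t$.
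- **(P2) Maximal contributions.** Each of $\|\Delta^{\rm in}M\|_F$, $\|\Delta^{\rm hid}M\|_F$, $\|\Delta^{\rm out}M\|_F$ and $\|\Delta^{\rm hid}H_L\|_F$ is $\asymp\eta_t$.
- **(P3) Maximal local updates.** $\|\Delta^{\rm loc}Z\|_{\rm av}\asymp\eta_t$.

The *relaxed principle* keeps only the upper bound in (P3).

Requirement (P3) is Chizat's criterion [10]. It replaces the requirement in [1] that terms of higher order in the update have order one. Proposition E.1 relates the two.

### 3.2 Spectral Scaling Condition

**Condition 3.2 (Spectral condition at every block depth).**

- **Initial condition.** The readout and the residual multiplier satisfy
$$\omega=\Theta(\gamma),\tag{C1.1}$$
$$\alpha=\Theta\Big(\frac{\sqrt k}{\gamma L}\Big).\tag{C1.2}$$
- **Update condition.** The spectral scales of the updates satisfy
$$\delta_{\rm in},\ \delta_{\rm out}=\Theta(1/\gamma),\tag{C2.1}$$
$$\delta=\Theta(k^{-3/2}).\tag{C2.2}$$

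**Theorem 3.3 (Main theorem).** Assume (1) and the setup of Section 3.1.

(a) For $k\ge2$, Principle 3.1 holds if and only if Condition 3.2 holds.

(b) For $k\ge1$, the relaxed principle holds if and only if (C1.1) and (C2.1) hold and
$$\alpha^2L=O(1),\qquad \rho=O(1),\qquad \gamma\nu=\Theta(1). \tag{3}$$

(c) If the conditions of (b) hold and $k=O(L)$, then (P1) can be strengthened to $\|\Delta H_l\|_F\asymp\eta_t$ for every $l$.

For bounded $k\ge2$, part (a) gives the condition of [1] and its converse. For $k=1$ we have $\rho=0$, and part (b) does the same for Condition B.1 of [1]. As $k$ grows, there are three regimes.

| Block depth | Multiplier $\alpha$ | Hidden update $\delta$ | Readout $\omega$ |
|---|---|---|---|
| $2\le k=O(1)$ | $1/L$ | $1$ | $1$ |
| $1\ll k\lesssim L$ | $\sqrt k/L$ | $k^{-3/2}$ | $1$ |
| $k\gtrsim L$ | $1/\sqrt L$ | $k^{-3/2}$ | $\sqrt{k/L}$ |

For $k\ge2$, part (b) allows the multipliers $\sqrt k/(\gamma L)\lesssim\alpha\lesssim L^{-1/2}$, and (P3) selects the smallest. The two ends of this range meet when $k\gtrsim L$.

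> **Takeaway 1.** The multiplier moves from the CompleteP value to the Depth-μP value as $k$ grows from a constant to order $L$. Beyond that point the multiplier stays at $L^{-1/2}$, and the readout must grow.

### 3.3 Theoretical Derivation

We state four ingredients and then deduce Theorem 3.3. The ingredients are proved in Appendices B–D.

#### 3.3.1 Preliminary Initial Condition

**Lemma 3.4 (Initialization).** At $\theta_0$ the following hold.

(a) W.h.p., every partial product satisfies $\|W_l^{(j:i)}\|\le C\sqrt k$ and $\|W_l^{(j:i)}\|_F^2\le Cn$.

(b) If $\alpha^2L=O(1)$, then w.h.p. all singular values of all $H_l,P_l,Z_l^{(i)},Q_l^{(i)}$ lie in $[c,C]$. On the same event, for all $s$ and $E$,
$$\|G_s(\theta_0,E)\|_*\le C\|E\|_F,\qquad \|G_s(\theta_0,E)\|_1\ge c\sqrt{N_s}\,\|E\|_F.$$

(c) If $\alpha^2L\to\infty$, then $\max_l\|H_l\|\to\infty$ in probability.

#### 3.3.2 Update Condition

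**Upper bounds.** Measure displacements by $\|\Xi\|_\delta=\max_s\|\Xi_s\|/\delta_s$, and put
$$\Psi_l^{(i)}(\theta,\theta')=\big(W_l^{(i:1)}(\theta')-W_l^{(i:1)}(\theta_0)\big)H_{l-1}(\theta).$$
Features, backward signals and outputs are polynomials in the weights, so they are also defined for complex weights.

**Theorem 3.5 (Optimizer-independent stability).** Suppose that $\alpha^2L$, $\rho$, $\gamma\nu$, $\omega/\gamma$, $\gamma\delta_{\rm in}$ and $\gamma\delta_{\rm out}$ are $O(1)$. W.h.p., for every $R$ and all complex $\theta,\theta'$ within $\|\cdot\|_\delta$-distance $R$ of $\theta_0$,
$$\max_l\|H_l(\theta)\|_F+\|Z(\theta)\|_{\rm av}+\|Q(\theta)\|_{\rm av}+\|P_0(\theta)\|_F+\|M(\theta)\|_F\le C_R,$$
and $\|\Psi(\theta,\theta')\|_{\rm av}\le C_R\,\rho$.

**Lower bounds.** Consider a real direction $U=(U_s)$ with $\|U_s\|\le1$. Call it *$(\kappa,\zeta)$-aligned* if, for some $E$ with $\|E\|_F=1$, the numbers $a_s=\langle U_s,G_s(\theta_0,E)\rangle$ satisfy
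$$a_{\rm in},a_{\rm out}\ge\kappa,\qquad \frac1{Lk}\sum_{l,i}(\kappa-a_{l,i})_+\le\zeta\kappa.$$
A dot denotes the derivative at $\theta_0$ along $(\delta_sU_s)$. Superscripts have the same meaning as for $\Delta$.

**Theorem 3.6 (Exact orders of feature change).** Let $\alpha^2L=O(1)$ and $\zeta_0=1/(8\Lambda^2)$. For all $\kappa,\varepsilon>0$ there is $K$ such that, for large $n$, with probability at least $1-\varepsilon$, every $(\kappa,\zeta_0)$-aligned direction satisfies
$$\|\dot M^{\rm in}\|_F\asymp\omega\delta_{\rm in},\qquad \|\dot M^{\rm out}\|_F\asymp\omega\delta_{\rm out},\qquad \|\dot M^{\rm hid}\|_F\asymp\omega\nu,$$
$$\|\dot H_L^{\rm hid}\|_F\asymp\gamma\nu,\qquad \|\dot Z^{\rm loc}\|_{\rm av}\asymp\rho.$$

The direction may depend on $\theta_0$ arbitrarily. The third and fourth estimates explain the transition at $k=\Theta(L)$: hidden updates move the output only $\omega/\gamma$ times as fast as they move the features.

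**Lemma 3.7 (The optimizers are aligned).** Work on the event of Lemma 3.4(b). Fix $t$, take $U_s=U_{s,t}$ and $E=\bar E_t/\|\bar E_t\|_F$, and put
$$e_s=\sum_{r\le t}\big(w_{t,r}+\sqrt{w'_{t,r}}\big)\,\big\|G_s(\theta_r,E_r)-G_s(\theta_0,E_r^0)\big\|_*.$$
There are constants $\kappa,c,C>0$ such that $a_s\ge\kappa$ whenever $e_s\le c$. In all cases, $(\kappa-a_s)_+\le Ce_s$.

#### 3.3.3 Final Condition: Proof of Theorem 3.3

For $k\ge2$, $\rho$ has order $\delta k^{3/2}$. Hence $\rho=\Theta(1)$ and $\gamma\nu=\Theta(1)$ together are equivalent to (C1.2) and (C2.2). They imply $\alpha^2L=\Theta(k/(L+k))=O(1)$. Condition 3.2 is therefore the condition in (b) together with $\rho=\Theta(1)$, and we treat (a) and (b) at once.

**Sufficiency.** Independence gives
$$\mathbb E\|M(\theta_0)\|_F^2=\frac{\omega^2dd'}n\prod_l(1+\alpha_l^2)=O(k/n)\to0.$$

Let $\Phi$ be any of $H_l,Z,Q,P_0,M$, with the norm used in Theorem 3.5. It is bounded on the complex ball of radius 3. Apply Cauchy's estimates to $(z,z')\mapsto\Phi(\theta+z\Xi+z'\Xi')$ on the unit bidisc, for unit directions $\Xi,\Xi'$. They bound the first two derivatives of $\Phi$ by $C$ on the ball of radius 1.

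Take $R_*\le1$. The trajectory through step $t$ stays within distance $R_t$ of $\theta_0$. The first-derivative bound and Lemma 3.4(b) then give (P1) for small $R_*$. Let $\Xi$ be $(\delta_sU_{s,t})$ or its restriction to one group. The second-derivative bound gives
$$\big\|\Phi(\theta_t-\eta_t\Xi)-\Phi(\theta_t)+\eta_t\,{\rm D}\Phi(\theta_0)\Xi\big\|\le C\eta_tR_t. \tag{4}$$
Since $\Delta^{\rm loc}Z=\Psi(\theta_t,\theta_{t+1})-\Psi(\theta_t,\theta_t)$, the same argument on the product of two balls gives
$$\|\Delta^{\rm loc}Z+\eta_t\dot Z^{\rm loc}\|_{\rm av}\le C\rho\,\eta_tR_t. \tag{5}$$

Next we verify alignment. Put $b=R_t+\|M(\theta_0)\|_F$, and assume $b\le2$, which holds w.h.p. For $r\le t$ we have $\|E_r-E_r^0\|_F\le\Lambda\|M(\theta_r)\|_F\le Cb$. Expand the difference of gradients one factor at a time. Use $\|QEZ^\top\|_*\le\|Q\|_F\|E\|_F\|Z\|_F$, the first-derivative bounds, and Cauchy–Schwarz over $(l,i)$. The time weights in $e_s$ sum to at most $1+\Lambda$, so
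$$e_{\rm in}+e_{\rm out}+\frac1{Lk}\sum_{l,i}e_{l,i}\le Cb.$$
By Lemma 3.7, every step with $R_t\le R_*$ is $(\kappa,\zeta)$-aligned. Here $\kappa$ is fixed, and $\zeta$ is as small as we wish once $R_*$ is small and $n$ is large. Apply Theorem 3.6, and shrink $R_*$ until the errors in (4) and (5) are at most half the main terms. This proves (P2) and $\|\Delta^{\rm loc}Z\|_{\rm av}\asymp\rho\eta_t$.

For (c), the chain rule gives the identity underlying the feature speed formula of [9]:
$$\langle P_lE,\dot H_l\rangle=\delta_{\rm in}a_{\rm in}+\delta\sum_{m\le l}\alpha_m\sum_ia_{m,i}\ \ge\ \kappa(\delta_{\rm in}-\Lambda\nu\zeta).$$
When $k=O(L)$, both $\delta_{\rm in}$ and $\nu$ have order one. Thus $\|\dot H_l\|_F\ge c$ for small $\zeta$, and (4) proves (c).

**Necessity.** Assume the relaxed principle. If $\alpha^2L$ were unbounded, Lemma 3.4(c) along a subsequence would contradict (P1) at $t=0$. So $\alpha^2L=O(1)$.

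Because $M(\theta_0)\to0$, at $t=0$ we have $\max_se_s\le C\|E_0-E_0^0\|_F\to0$ in probability. By Lemma 3.7, the first direction is $(\kappa,0)$-aligned w.h.p. This direction does not depend on $\eta_0$.

Take $\varepsilon=1/4$ in both the principle and Theorem 3.6, so that the relevant events intersect for all large $n$. On their intersection, divide (P2) and (P3) by $\eta_0$ and let $\eta_0\to0$. Comparison with Theorem 3.6 gives
$$\omega\delta_{\rm in},\quad\omega\delta_{\rm out},\quad\omega\nu,\quad\gamma\nu=\Theta(1),\qquad\rho=O(1).$$
These relations yield (C1.1), (C2.1) and (3). Under the full principle we also get $\rho=\Theta(1)$. ∎

## 4 Implementation of Spectral Condition

We now return to the coordinates of [1]. Input and output entries have variance of order one, and hidden entries have variance $1/\text{fan-in}$. Condition 3.2 asks for input, hidden and output updates whose RMS operator norms have orders $1/\gamma$, $k^{-3/2}$ and $n/\gamma$. Undoing the normalizations of Section 3.1 gives Table 1.

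**Table 1.** Orders of the HPs under Condition 3.2.

| | Input | Hidden | Output |
|---|---|---|---|
| Multiplier | $1$ | $\sqrt k/(\gamma L)$ | $\gamma/n$ |
| Muon learning rate | $\sqrt n/\gamma$ | $k^{-3/2}$ | $\sqrt n/\gamma$ |
| Muon-Kimi learning rate | $1/\gamma$ | $n^{-1/2}k^{-3/2}$ | $1/\gamma$ |
| Adam or Lion learning rate | $1/\gamma$ | $n^{-1}k^{-3/2}$ | $1/\gamma$ |
| Adam stabilizer | $\gamma/n$ | $\sqrt k/(nL)$ | $\gamma/n$ |
| Clipped SGD learning rate | $n/\gamma^2$ | $L/k^2$ | $n/\gamma^2$ |

Muon-Kimi is a scalar multiple of Muon. Shampoo and SOAP without accumulation or damping coincide with Muon [1, Appendix C], so the theorem covers those versions too.

> **Takeaway 2.** For $k=O(L)$, start from CompleteP and multiply each branch by $\sqrt k$. Then divide the hidden learning rate by $k^{3/2}$, or by $k^2$ for SGD.

## 5 Conclusion

We characterized μP for linear residual networks when width, number of blocks and block depth vary together. The characterization proves the condition of [1] for bounded $k$, gives its dependence on $k$, and identifies a further transition at $k=\Theta(L)$.

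**Limitations and Discussion.** The finite-step results concern linear branches with bounded input and output dimensions. For ReLU branches we prove only the first-order laws on one input (Proposition E.2). The upper bounds hold for every bounded $R_t$, whereas the lower bounds need $R_t\le R_*$. Some restriction is needed, because training may reach a stationary point. Inner features are controlled on average over layers. For $k\gg L$, the lower bound on the change of $H_L$ concerns the contribution of the hidden weights. We do not prove convergence of optimal HPs, and we report no experiments.

## Appendix A. Additional Related Work

**Plain deep networks.** The depth exponent $3/2$ is due to Jelassi et al. [8]. Chizat and Netrapalli [9] showed that plain ReLU networks also need a readout amplified by the square root of the depth. Both works analyze an infinitesimal gradient step at initialization. At $L=1$, our hidden SGD learning rate and readout scale agree with [9]. Our additions are the joint dependence on $k$ and $L$, finite steps, finite width, and general optimizers.

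**Residual networks.** The limit theorems [10–12] identify the limiting dynamics, which we do not. Their joint large-width results concern blocks of one or two matrices. Worst-case smoothness under the multiplier $1/L$ is studied in [16]. A learning-rate law for deeper branches is sketched in [14], under an initialization that divides the variance of the branch weights by the number of blocks. Its sequel [15] fixes the branch. Our multiplier $\sqrt k/L$ formally matches the scale in [10] for a two-layer block of hidden width $n/k$.

**Tools.** Polynomial growth of the norm of a long product is known in free probability [17], and finite Gaussian products are studied in [18]. Estimating a norm with a random probe is classical [19]. The recursion in Lemma D.1 is of matrix Kesten type [20]. The coupling in Proposition E.2 follows [21].

## Appendix B. Initialization: Proof of Lemma 3.4

For a fixed unit vector $v$, rotation invariance shows that $\|W_l^{(j:i)}v\|^2$ is a product $\Pi$ of at most $k$ independent variables $\chi_m^2/m$, each with $m\ge n/\Lambda$. For a positive integer $q$,
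$$\mathbb E(\chi_m^2/m)^q=\prod_{r=0}^{q-1}\Big(1+\frac{2r}m\Big)\le e^{q^2/m},\qquad \mathbb E(\chi_m^2/m)^{-q}=\prod_{r=1}^q\Big(1-\frac{2r}m\Big)^{-1}\le e^{4q^2/m}.$$
The second bound requires $q\le m/4$. It follows that $\operatorname{Var}\Pi\le Ck/n$. For fixed $\epsilon\in(0,1)$, Markov's inequality with $q=\lfloor\epsilon n/(8\Lambda k)\rfloor$ gives
$$\Pr(|\log\Pi|>\epsilon)\le2e^{-c\epsilon^2n/k}. \tag{6}$$

**Part (a).** Let $W$ be a partial product, and take $q=\lceil n/k\rceil$. Then $\mathbb E\Pi^q\le C^q$, so $\mathbb E\|Wg\|^{2q}\le(Cn)^q$. Fact (F1) gives $\mathbb E\|W\|^{2q}\le(Ck)^q$. Minkowski's inequality over the columns gives $\mathbb E\|W\|_F^{2q}\le(Cn)^q$. By Markov's inequality and a union bound, (a) fails with probability at most $CLk^2e^{-n/k}\to0$.

**Residual features.** For a unit vector $u$, the law of $\|(I+\alpha_lF_l)u\|^2$ does not depend on $u$. Its mean is $1+\alpha_l^2$. By the symmetry $F_l\mapsto-F_l$, its variance is $4\alpha_l^2/n+\alpha_l^4\operatorname{Var}\|F_lu\|^2$.

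Put $\pi_l=\prod_{m\le l}(1+\alpha_m^2)$. Then $X_l=\|H_lv\|^2/\pi_l$ is a product of independent factors of mean one, hence a martingale, and
$$\mathbb EX_l^2\le\exp\Big(\frac{Ck}n\Big(1+\sum_{m\le l}\min(\alpha_m^2,1)\Big)\Big). \tag{7}$$

**Part (c).** Fix $b$, and let $l$ be the first index with $\sum_{m\le l}\alpha_m^2\ge b$. The sum in (7) is at most $b+1$, so $X_l\to1$ in probability. Since $\pi_l\ge b$ and $b$ is arbitrary, (c) follows.

**Part (b).** Now $1\le\pi_l\le C$. Doob's inequality and (7) give $\max_l|X_l-1|\to0$ in probability. The same argument applies to $P_l$, read from $l=L$ downward.

Conditionally on $H_{l-1}$, the ratio $\|Z_l^{(i)}v\|^2/\|H_{l-1}v\|^2$ is a product $\Pi$. Conditionally on $P_l$, the ratio $\|Q_l^{(i)}v\|^2/\|P_lv\|^2$ is $n_{l,i}/n$ times such a product. By (6) and (1), all these products are simultaneously close to one w.h.p. Apply this to the boundedly many coordinate vectors and their pairwise sums. By polarization, each Gram matrix is close to a multiple of the identity, with the multiple in $[c,C]$. This proves the singular-value bounds and the bound on $\|G_s\|_*$.

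For the $\ell_1$ bound, note that each of these matrices has a law invariant under left rotations. Its column space is therefore a uniform subspace of some $\mathbb R^m$, of dimension $r\le\Lambda$. We use the standard net argument for such subspaces.

Represent the subspace as the range of a standard Gaussian $m\times r$ matrix $X$. With probability at least $1-Ce^{-cm}$, we have $\|X\|\le2\sqrt m$, and $\|Xv\|_1\ge m/2$ for all $v$ in a $1/8$-net of the unit sphere. Then $\|Xv\|_1\ge m/4$ for all unit $v$. Hence $\|y\|_1\ge\sqrt m\|y\|/8$ on the subspace. W.h.p. this holds for all $O(Lk)$ subspaces.

Let $z_j$ be the rows of $Z$, and let $e$ be a row of $E$ of largest norm. Then
$$\|QEZ^\top\|_1\ge c\sqrt n\sum_j\|Ez_j\|\ge c\sqrt n\,\|Ze\|_1\ge cn\|E\|_F.$$
For $P_0E$ and $EH_L^\top$, one application of the subspace bound gives $c\sqrt n\|E\|_F$. ∎

## Appendix C. Justification of the Upper Bounds

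### C.1 Transfer Operators

At $\theta_0$, let $A_l$ be the block column with blocks $(Lk)^{-1/2}W_l^{(i-1:1)}$, $i\in[k]$. Let $B_l$ be the block row with blocks $(Lk)^{-1/2}W_l^{(k:i+1)}$, $i\in[k]$. Thus
$$\sum_l\|A_lH_{l-1}\|_F^2=\|Z\|_{\rm av}^2,\qquad\sum_l\|B_l^\top P_l\|_F^2=\|Q\|_{\rm av}^2.$$
Consider the linear system
$$x_0=u_0,\qquad x_l=(I+\alpha_lF_l)x_{l-1}+B_lu_l,\qquad y_l=A_lx_{l-1}\quad(l\in[L]),\qquad y_{L+1}=x_L. \tag{8}$$
Define $\mathcal Tu=y$ and $\mathcal C_lu=x_l$. For an interval $\mathcal I\subseteq[L]$, let $\mathcal T_{\mathcal I}$ be the block of $\mathcal T$ with inputs and outputs indexed by $\mathcal I$. This block vanishes when $|\mathcal I|=1$.

**Lemma C.1.** If $\max_l\alpha_l^2=O(1/L)$, then w.h.p., for all $l$ and $\mathcal I$,
$$\|\mathcal T\|\le C\gamma,\qquad\|\mathcal C_l\|\le C\gamma,\qquad\|\mathcal T_{\mathcal I}\|\le C\gamma\sqrt{|\mathcal I|/L}.$$

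*Proof.* Condition on the event of Lemma 3.4(a). It is an intersection of one event per block, so the blocks remain independent. Their laws remain invariant under right rotations of $W_l^{(1)}$ and left rotations of $W_l^{(k)}$. Moreover,
$$\|F_l\|^2,\ L\|A_l\|^2,\ L\|B_l\|^2\le Ck,\qquad\|F_l\|_F^2,\ L\|A_l\|_F^2,\ L\|B_l\|_F^2\le Cn. \tag{9}$$

Fix $\mathcal I$, and put $h=|\mathcal I|$ and $q=c_0nh/(h+k)$ for a small constant $c_0$. Then $2\le c_0n/(2k)\le q\le n$ for large $n$. Drive (8) with independent standard Gaussian inputs $g_l$ for $l\in\mathcal I$, and zero inputs elsewhere. Put
$$V_l=\|x_l\|^2+nh/L,\qquad z=\alpha_lF_lx_{l-1}+B_lg_l.$$

Given the earlier blocks and inputs, $z$ is rotation invariant. Indeed, rotating both $W_l^{(k)}$ and the last block of $g_l$ rotates $z$. In particular, $V_l$ is a submartingale. Use $1+a\le e^a$ and average over the direction of $z$ by (F2). Since $q\le n$ and $\|x_{l-1}\|^2\le V_{l-1}$, conditional expectations satisfy
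$$\mathbb E\Big(\frac{V_l}{V_{l-1}}\Big)^q\le\mathbb E\exp\frac{3q\|z\|^2}{V_{l-1}}\le\mathbb E\exp\Big(6q\alpha_l^2\|F_lv_l\|^2+\frac{6qL}{nh}\|B_lg_l\|^2\Big).$$
Here $v_l$ is the direction of $x_{l-1}$, or a fixed unit vector if $x_{l-1}=0$.

By right invariance, we may treat $v_l$ as uniform and independent of block $l$. Apply Cauchy–Schwarz, and then (F2) with $s=12q\alpha_l^2/n$ for $F_l$ and $s=12qL/(nh)$ for $B_l$. Both values are admissible by (9) when $c_0$ is small. The last expectation is therefore at most $e^{Cq/h}$. Iterating over $\mathcal I$ and applying Doob's inequality gives
$$\mathbb E\max_lV_l^q\le(Cnh/L)^q,$$
where $l$ runs up to the right end of $\mathcal I$.

Next put $Y=(L/h)\sum_{l\in\mathcal I}\|A_lv_l\|^2$. Successive applications of (F2) with $s=qL/(nh)$ give $\mathbb EY^q\le\mathbb Ee^{qY}\le e^{Cq}$. Since $\sum_{l\in\mathcal I}\|y_l\|^2\le(h/L)\,Y\max_lV_l$, Cauchy–Schwarz yields
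$$(\mathbb E\|\mathcal T_{\mathcal I}g\|^q)^{1/q}\le C\sqrt n\,h/L.$$
By (F1), outside an event of probability $e^{-q}$,
$$\|\mathcal T_{\mathcal I}\|\le C\sqrt{h(h+k)}/L\le C\gamma\sqrt{h/L}.$$

For $\mathcal T$ and $\mathcal C_l$, take $h=L$ and let $u_0$ be standard Gaussian too. Then $\mathbb EV_0^q\le(Cn)^q$. The same argument bounds the $L^q$ norms of $\|\mathcal Tg\|$ and $\|\mathcal C_lg\|$ by $C\sqrt n$. Fact (F1) gives the bound $C\sqrt{n/q}\le C\gamma$.

The total failure probability is at most $CL^2e^{-c_0n/(2k)}\to0$. ∎

### C.2 Proof of Theorem 3.5

Work on the events of Lemmas 3.4 and C.1. Primes denote values at the perturbed weights. Let $\Xi_l$ be the block diagonal matrix of the $k$ displacements in block $l$, so that $\|\Xi_l\|\le R\delta$.

**Inside a block.** Let $\Gamma_l$ be strictly block lower triangular, with $(j,i)$ block $W_l^{(j-1:i+1)}$ for $i<j$. Telescoping the products gives
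$$A_l'=A_l+\Gamma_l\Xi_lA_l',\qquad B_l'=B_l+B_l'\Xi_l\Gamma_l,\qquad F_l'=F_l+Lk\,B_l\Xi_lA_l'.$$
Each block of $\Gamma_l\Xi_l$ has norm at most $\beta=C\sqrt kR\delta$. Put $D_l=(I-\Gamma_l\Xi_l)^{-1}-I$. Summing the finite Neumann series bounds the $(j,i)$ block of $D_l$ by $\beta(1+\beta)^{j-i-1}$. The Schur test then gives
$$\|D_l\|\le(1+\beta)^{k-1}-1\le e^{CR\rho}-1\le C_R\rho.$$
The same bound holds for $(I-\Xi_l\Gamma_l)^{-1}-I$. Consequently,
$$A_l'=(I+D_l)A_l,\qquad\alpha_lF_l'=\alpha_lF_l+B_lK_lA_l, \tag{10}$$
where $K_l=\alpha_lLk\,\Xi_l(I+D_l)$ satisfies $\|K_l\|\le C_R\nu\le C_R/\gamma$.

**Across blocks.** By (10), the matrices $H_l'$ solve (8) with input $u_0=W_{\rm in}'$ and feedback $u_l=K_ly_l$, where $y_l=A_lH_{l-1}'$. Hence
$$y=y^0+\mathcal T\tilde u,\qquad\tilde u=(\Xi_{\rm in},K_1y_1,\dots,K_Ly_L).$$
The unperturbed output $y^0$ has Frobenius norm at most $C$.

By Lemma C.1, we can split $[L]$ into at most $C_R$ consecutive intervals $\mathcal I_r$ with $\|\mathcal T_{\mathcal I_r}\|\max_l\|K_l\|\le1/2$. Intervals of length at most $\max(1,\lfloor c_RL\rfloor)$ suffice. Since $y_l$ depends only on inputs of smaller index,
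$$\|y_{\mathcal I_r}\|_F\le C+C\gamma\Big(\|\Xi_{\rm in}\|_F+\frac{C_R}\gamma\sum_{r'<r}\|y_{\mathcal I_{r'}}\|_F\Big)+\frac12\|y_{\mathcal I_r}\|_F.$$
We have $\|\Xi_{\rm in}\|_F\le C_R/\gamma$. Induction on $r$ therefore gives
$$\sum_{l\le L}\|y_l\|_F^2\le C_R,\qquad\|\tilde u\|_F\le C_R/\gamma.$$
It follows that $\|H_l'-H_l\|_F=\|\mathcal C_l\tilde u\|_F\le C_R$. The bounds on $Z$ and $\Psi$ follow from
$$\|Z'\|_{\rm av}^2=\sum_l\|(I+D_l)y_l\|_F^2,\qquad\|\Psi(\theta,\theta')\|_{\rm av}^2=\sum_l\|D_l(\theta')y_l(\theta)\|_F^2.$$

**Output layer.** We have $\|W_{\rm out}\mathcal C_L\|_F^2=\|P_0\|_F^2+\|Q\|_{\rm av}^2\le C$. Therefore
$$\|M'-M\|_F\le\omega\|W_{\rm out}\mathcal C_L\tilde u\|_F+\omega\|\Xi_{\rm out}H_L'\|_F\le C_R\,\omega/\gamma\le C_R.$$
Also $\mathbb E\|M\|_F^2=O(k/n)$, so $\|M\|_F\le1$ w.h.p.

**Backward pass.** Put $\hat y_0=P_0'$ and $\hat y_l=B_l^\top P_l'$. Transposing (10) gives
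$$\hat y=\hat y^0+\mathcal T^\top(K_1^\top\hat y_1,\dots,K_L^\top\hat y_L,\Xi_{\rm out}^\top),\qquad\|\hat y^0\|_F\le C.$$
Run the same induction over the intervals in reverse order. It bounds $(\hat y_1,\dots,\hat y_L)$, and the display then bounds $\hat y_0$. Finally, $B_l'=B_l(I-\Xi_l\Gamma_l)^{-1}$ gives $\|Q'\|_{\rm av}\le C_R$. ∎

## Appendix D. Justification of the Lower Bounds

A long product of Gaussian matrices transmits few directions well. An update that lowers the loss through such a product must therefore move the features substantially. The next lemma bounds the effective number of these directions.

### D.1 Effective Dimension of a Branch

**Lemma D.1.** Put $S_{l,j}=\sum_{i\le j}W_l^{(j:i+1)}(W_l^{(j:i+1)})^\top$. For large $n$, all $j\le k$ and all $\lambda>0$,
$$\mathbb E\log\det(I+\lambda S_{l,j})\le12\Lambda n\sqrt\lambda+1.$$

*Proof.* Drop $l$. Then $S_0=0$ and $S_j=I+WS_{j-1}W^\top$, where $W=W^{(j)}$ has $m$ rows and is independent of $S_{j-1}$.

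Fix a positive semidefinite $S$. By rotation invariance, we may take it diagonal. An $r\times r$ principal minor of $W^\top W$ has mean
$$\frac{m(m-1)\cdots(m-r+1)}{m^r}\le e^{-r(r-1)/(2m)}\le e^{m\tau^2+1/(4m)}e^{-r\tau}\qquad(\tau\ge0).$$
The last step follows by completing the square in $r$. Expanding the determinant in principal minors gives
$$\mathbb E\det(I+\lambda WSW^\top)\le e^{m\tau^2+1/(4m)}\det(I+e^{-\tau}\lambda S).$$
Also $\det(I+\lambda S_j)\le e^{m\lambda}\det(I+\lambda WS_{j-1}W^\top)$. Thus $\varphi_j(\lambda)=\log\mathbb E\det(I+\lambda S_j)$ satisfies
$$\varphi_j(\lambda)\le\Lambda n(\lambda+\tau^2)+\frac\Lambda{4n}+\varphi_{j-1}(e^{-\tau}\lambda).$$

Let $\lambda=a^{-2}\le1$. Iterate along $\lambda_r=(a+r)^{-2}$, for which $\tau_r=\log(\lambda_r/\lambda_{r+1})\le2/(a+r)$. This gives
$$\varphi_j(\lambda)\le5\Lambda n\sum_{r\ge0}(a+r)^{-2}+\frac{\Lambda k}{4n}\le10\Lambda n\sqrt\lambda+1.$$
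For $\lambda>1$, use $\varphi_j(\lambda)\le\varphi_j(1)+\Lambda n\log\lambda$. Jensen's inequality completes the proof. ∎

### D.2 Proof of Theorem 3.6

Work on the events of Lemmas 3.4 and C.1. Constants may now depend on $\kappa$. Expectations are taken under the original, unconditioned law. We use $\operatorname{tr}f_\lambda(S)\le\log\det(I+\lambda S)$ with $\lambda=\xi^2/k^2$, where the constant $\xi\ge1$ is chosen last.

**Outputs.** The three derivatives are
$$\dot M^{\rm in}=\omega\delta_{\rm in}P_0^\top U_{\rm in},\quad\dot M^{\rm out}=\omega\delta_{\rm out}U_{\rm out}H_L,\quad\dot M^{\rm hid}=\omega\delta\sum_{l,i}\alpha_l(Q_l^{(i)})^\top U_{l,i}Z_l^{(i-1)}.$$
Lemma 3.4(b) gives the upper bounds. Pairing with $E$ gives the lower bounds, because $a_{\rm in},a_{\rm out}\ge\kappa$ and
$$\delta\sum_{l,i}\alpha_la_{l,i}\ge\kappa\nu(\Lambda^{-1}-\Lambda\zeta_0)\ge c\nu. \tag{11}$$

**Inner features.** For $k=1$ both sides vanish, so let $k\ge2$. The $(l,j)$ component of $\dot Z^{\rm loc}$ is
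$$\dot Z_{l,j}=\delta\sum_{i\le j}W_l^{(j:i+1)}U_{l,i}Z_l^{(i-1)}.$$
By Lemma 3.4, its norm is at most $C\delta(k-1)\sqrt k=C\rho$. For the lower bound, alignment gives
$$\frac1{Lk}\sum_l\sum_{j<k}\langle Q_l^{(j)}E,\dot Z_{l,j}\rangle=\frac\delta{Lk}\sum_{l,i}(k-i)a_{l,i}\ge\delta\kappa(k-1)\Big(\frac12-\zeta_0\Big)\ge c\delta k.$$
Apply (F3) to each term, with
$$X=[W_l^{(j:i+1)}]_{i\le j},\qquad q=Q_l^{(j)}E,\qquad u=(\delta U_{l,i}Z_l^{(i-1)})_{i\le j}.$$
Here $XX^\top=S_{l,j}$ and $\|u\|_F^2\le Ck\delta^2$. Cauchy–Schwarz over $(l,j)$ yields
$$c\delta^2k^2\le Y_1\Big(\|\dot Z^{\rm loc}\|_{\rm av}^2+\frac{C\delta^2k^3}{\xi^2}\Big),\qquad Y_1=\frac1{Lk}\sum_l\sum_{j=1}^{k-1}\langle Q_l^{(j)},f_\lambda(S_{l,j})Q_l^{(j)}\rangle. \tag{12}$$
The variable $Y_1$ does not depend on $U$ or $E$.

The matrices $Q_l^{(j)}$ and $S_{l,j}$ involve disjoint sets of weights. Moreover,
$$\mathbb E\,Q_l^{(j)}(Q_l^{(j)})^\top=\frac{d'}n\prod_{m>l}(1+\alpha_m^2)\,I\preceq\frac CnI. \tag{13}$$
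Lemma D.1 therefore gives $\mathbb EY_1\le C\xi/k$. With probability at least $1-\varepsilon/3$ we have $Y_1\le C_\varepsilon\xi/k$, where $C_\varepsilon$ does not depend on $\xi$. The second term in (12) then contributes at most $C_\varepsilon\delta^2k^2/\xi$. For large $\xi$ we absorb it into the left side and obtain $\|\dot Z^{\rm loc}\|_{\rm av}^2\ge c_\varepsilon\delta^2k^3$.

**Residual features.** We have $\dot H_L^{\rm hid}=Xu$, where now
$$X=[J_{L:l+1}W_l^{(k:i+1)}]_{l,i},\qquad u=(\alpha_l\delta U_{l,i}Z_l^{(i-1)})_{l,i},\qquad\|u\|_F^2\le\frac{C\nu^2}{Lk}.$$
Since $X/\sqrt{Lk}$ is a submatrix of $\mathcal C_L$, Lemma C.1 gives $\|\dot H_L^{\rm hid}\|_F\le C\gamma\nu$.

By (11), $\langle P_LE,\dot H_L^{\rm hid}\rangle\ge c\nu$. Hence $\|\dot H_L^{\rm hid}\|_F\ge c\nu$. Fact (F3) also gives
$$c\nu^2\le Y_2\Big(\|\dot H_L^{\rm hid}\|_F^2+\frac{C\nu^2k}{L\xi^2}\Big),\qquad Y_2=\langle P_L,f_\lambda(XX^\top)P_L\rangle. \tag{14}$$
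Here $XX^\top=\sum_lJ_{L:l+1}S_{l,k}J_{L:l+1}^\top$, which is independent of $P_L=W_{\rm out}^\top$.

The map $S\mapsto\log\det(I+S)$ is subadditive and concave on positive semidefinite matrices. Also $J_{L:l+1}$ is independent of $S_{l,k}$, and $\mathbb EJ_{L:l+1}^\top J_{L:l+1}\preceq CI$. Thus
$$\mathbb EY_2\le\frac{d'}n\sum_l\mathbb E\log\det\big(I+\lambda S_{l,k}^{1/2}J_{L:l+1}^\top J_{L:l+1}S_{l,k}^{1/2}\big)\le\frac{d'}n\sum_l\mathbb E\log\det(I+C\lambda S_{l,k})\le\frac{CL\xi}k.$$
With probability at least $1-\varepsilon/3$ we have $Y_2\le C_\varepsilon L\xi/k$. For large $\xi$, (14) then gives $\|\dot H_L^{\rm hid}\|_F^2\ge c_\varepsilon\nu^2k/L$. The two lower bounds combine to $\|\dot H_L^{\rm hid}\|_F\ge c_\varepsilon\gamma\nu$. ∎

### D.3 Proof of Lemma 3.7

Put $G^*=G_s(\theta_0,\bar E_t)$. Linearity in $E$ gives $\|\bar G-G^*\|_*\le e_s$. If $e_s$ is small, then (2) and Lemma 3.4(b) give $\|\bar G\|_1\ge c\sqrt{N_s}$, and hence $\|\bar G\|_F\ge c$.

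For Muon, clipped SGD and Lion, the pairing $\langle U_s,\bar G\rangle$ equals, respectively,
$$\|\bar G\|_*,\qquad\frac{\|\bar G\|_F^2}{\max(1,\|\bar G\|_F)},\qquad\frac{\|\bar G\|_1}{\sqrt{N_s}}.$$
Each is at least $c$. For Adam,
$$\|\sqrt V\|_1\le\sqrt{N_s}\sum_r\sqrt{w'_{t,r}}\,\|G_s(\theta_r,E_r)\|_F\le\sqrt{N_s}\,(C+e_s).$$
Cauchy–Schwarz over the entries then gives
$$\langle U_s,\bar G\rangle\ge\frac{\|\bar G\|_1^2}{\Lambda\big(\sqrt{N_s}\,\|\sqrt V\|_1+N_s\varepsilon_A\big)}\ge c.$$

In all four cases $\langle U_s,G^*\rangle\ge c-e_s$. Dividing by $\|\bar E_t\|_F\le\Lambda$ proves the first assertion. The second follows from the first and the bound $|a_s|\le\|G_s(\theta_0,E)\|_*\le C$. ∎

## Appendix E. Higher-Order Terms and ReLU Branches

### E.1 Higher-Order Update Terms

In the notation of Appendix C.2, the terms of order at least two in the expansion of [1] sum to
$$\epsilon_{\ge2}=\sum_l\alpha_l\big(F_l'-F_l-Lk\,B_l\Xi_lA_l\big)H_{l-1}'.$$

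**Proposition E.1.**

(a) Under the hypotheses of Theorem 3.5, w.h.p. $\|\epsilon_{\ge2}\|_F\le C_R\rho$ throughout the ball of radius $R$.

(b) Let $k=2$ and assume Condition 3.2. After one step of Muon or clipped SGD with fixed $\eta_0$, we have $\|\epsilon_{\ge2}\|_F=O(n^{-1/2})$ in probability.

By (a), the higher-order criterion of [1] forces $\rho=\Theta(1)$ within the stable family, just as (P3) does. By (b), the order-one estimate of this term in [1] fails at the first step. This is why we state maximality through (P3).

*Proof.* (a) We have $\epsilon_{\ge2}=\sum_lB_l(\alpha_lLk\,\Xi_lD_l)y_l$, and the factor in parentheses has norm at most $C_R\rho/\gamma$. Lemma C.1 with zero multipliers gives $\|[B_1,\dots,B_L]\|\le C\gamma$. The claim follows from $\sum_l\|y_l\|_F^2\le C_R$.

(b) The row space of $U_{l,2}$ lies in the range of $Z_l^{(1)}$. The range of $U_{l,1}$ lies in that of $Q_l^{(1)}$. Lemma 3.4(b) therefore gives
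$$\|U_{l,2}U_{l,1}\|\le C\|(Z_l^{(1)})^\top Q_l^{(1)}\|_F.$$
The two matrices on the right are independent. By (13), the right side has second moment $O(1/n)$. Sum over $l$, using $\alpha_l=O(1/L)$ and Theorem 3.5, and apply Markov's inequality. ∎

Hayou [13] proves an analogous first-step cancellation for plain linear networks.

### E.2 ReLU Branches

Take a single input, so $d=1$, and replace the blocks by
$$Z_l^{(0)}=H_{l-1},\qquad Z_l^{(i)}=\sqrt2\,\big(W_l^{(i)}Z_l^{(i-1)}\big)_+\quad(1\le i<k),\qquad H_l=H_{l-1}+\alpha_lW_l^{(k)}Z_l^{(k-1)}.$$
Define $G_s$ as the normalized gradient of $\langle E,M\rangle$. Define $\dot Z^{\rm loc}$ by holding each block's input fixed.

**Proposition E.2.** Theorem 3.6 holds for this network, for all $(\kappa,0)$-aligned directions. For some constant $\kappa>0$, these include w.h.p. the polar factors of the $G_s(\theta_0,E)$ for every $E\ne0$. Consequently, when $k\ge2$ and $\alpha^2L=O(1)$, the five derivatives all have order one if and only if Condition 3.2 holds.

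*Proof.* Draw weights $X_s$ with the law of $\theta_0$. For $1\le i<k$, draw independent diagonal masks $\mathsf D_l^{(i)}$ with fair $0/1$ entries. Let $\tilde Z$ denote the inner features of the network with weights $X$ and these masks in place of ReLU. With $\operatorname{sign}0=1$, define
$$\Sigma_l^{(i)}=(2\mathsf D_l^{(i)}-I)\operatorname{diag}\big(\operatorname{sign}(X_l^{(i)}\tilde Z_l^{(i-1)})\big),\qquad\Sigma_l^{(0)}=\Sigma_l^{(k)}=I.$$
In forward order, each $\Sigma_l^{(i)}$ uses a fresh mask. Given all the $X_s$, its diagonal entries are therefore uniform signs, independent of one another and of the earlier signs. Hence the weights $W_l^{(i)}=\Sigma_l^{(i)}X_l^{(i)}\Sigma_l^{(i-1)}$, with input and output weights unchanged, have the law of $\theta_0$.

By induction, the ReLU network with these weights has inner features $\Sigma_l^{(i)}\tilde Z_l^{(i)}$. Unless a mask is zero, almost surely no preactivation vanishes, and the active neurons are exactly those selected by the masks. Near $\theta_0$, the ReLU network then coincides with the masked linear network, up to these signs.

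Let $\tilde n_{l,i}$ count the active neurons, and write $\sigma_{l,i}^2=2\tilde n_{l,i}/n_{l,i}=1+z_{l,i}$. By Hoeffding's inequality and (1), w.h.p. we have $|z_{l,i}|\le1/(2\sqrt k)$ and $|\sum_{i\le j}z_{l,i}|\le1/2$ for all indices. Since $|\log(1+z)-z|\le z^2$ for $|z|\le1/2$, every partial product $\prod_{i\le j}\sigma_{l,i}$ lies in $[1/2,2]$.

Condition on such masks. Delete the inactive neurons, undo the signs, and divide each matrix $\sqrt2X_l^{(i)}$, $i<k$, by $\sigma_{l,i}$. The result is a network of Section 3.1, with $4\Lambda$ in place of $\Lambda$ and multipliers $\alpha_l\prod_{i<k}\sigma_{l,i}$. The inner features change by factors in $[1/2,2]$.

A direction $U$ becomes a direction $\hat U$ with $\|\hat U_s\|\le2$. By the chain rule, each $a_s$ changes by a factor in $[1/2,2]$. Thus $\hat U/2$ is $(\kappa/4,0)$-aligned. Theorem 3.6 applies, since its constants are uniform over admissible widths and multipliers.

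Finally, for the polar factors and $\|E\|_F=1$, we have $a_s=\|G_s(\theta_0,E)\|_*$. This is at least $c$ by Lemma 3.4(b) applied to the linear network. ∎
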